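# The Linear Epinet Is a Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An epinet is trained with a marginal loss, yet it is meant to make good *joint* predictions. Osband et al. support this with a theorem: on linear-Gaussian data, the trained epinet converges almost surely to the Bayesian posterior as its index dimension grows. We give a short, self-contained proof that computes neither the posterior moments nor the trained parameters. The epinet and the posterior are images of two noise vectors under one least-squares map, so only the noise vectors need to be compared. The argument gives convergence in total variation, uniformly over datasets of a given size.

## 1 Introduction

Suppose an agent wants to learn a number $\nu_*\sim N(0,1)$ from one label $y=\nu_*+\epsilon$, with independent noise $\epsilon\sim N(0,1)$. It can sample the posterior $N(y/2,1/2)$ by averaging a perturbed label with a draw from the prior. A trained epinet forms the same average, but reads both random terms off one Gaussian index $z$, along random unit vectors $c$ and $p$:

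$$
\underbrace{\tfrac12\big((y+\xi_1)+\xi_2\big)}_{\text{posterior sample}}
\qquad\text{versus}\qquad
\underbrace{\tfrac12\big((y+c^\top z)+p^\top z\big)}_{\text{trained epinet}}.
$$

All four random terms are standard normal, so the difference lies in their *joint* distribution. The terms $\xi_1,\xi_2$ are independent, while $c^\top z$ and $p^\top z$ have correlation $c^\top p$. This correlation vanishes as the dimension of $z$ grows. The comparison never uses the formula for the average. It only needs both sides to apply the same map.

In this paper, **we prove the epinet convergence theorem of Osband et al. (2021, Theorem 4) by this comparison alone**. That theorem is their theoretical guarantee for the epinet; their other three theorems concern epistemic neural networks in general. Table 1 shows what the new argument removes.

| Step | Osband et al. (2021) | This paper |
|---|---|---|
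| Posterior | quote formulas for the mean and covariance | Bayes' rule and Pythagoras |
| Training | solve for both parameter blocks by matrix inversion | recognize the loss as a squared distance |
| Comparison | match means, expand the covariance, control three kinds of error term | no calculation, since the maps are identical |
| Limit | chi-squared representation, three strong laws, continuous mapping | one fourth moment and Scheffé's lemma |

*Table 1: The two proofs. Ours is given in full in Appendix A.*

## 2 Related work

Sampling a Gaussian posterior by perturbed least squares is a well-established technique (Oliver et al., 1996; Papandreou and Yuille, 2010; Bardsley et al., 2014). Osband et al. (2018, Lemma 3) state it for additive prior functions and verify it by matching moments. Bardsley et al. (2019, Section 2) describe its geometry: the posterior restricts a standard Gaussian to a surface, and the sampler projects that Gaussian onto the surface. Our Lemma 1 is the linear case of this picture, and we include its proof. These results concern independent perturbations, with one optimization per sample. An epinet is optimized once, and its perturbations are correlated.

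Perturbations along random unit vectors appear in the hypermodels of Dwaracherla et al. (2020), whose regularizer sits inside the integral over the index. We rewrite the epinet's weight decay in that form and then minimize under the integral. Exchanging minimization and expectation is a standard step, used in a related setting by Wang et al. (2018).

The closest later analysis is that of Li (2024), who stacks the prior and the data into one matrix, as we do. Starting from explicit formulas for the posterior covariance and its approximate factor, Li uses a vector Hanson–Wright inequality and a covering argument to obtain a high-probability covariance bound. Li et al. (2025) treat adaptively chosen inputs. We do not reproduce those guarantees. Our contribution is to show that the convergence theorem needs neither the explicit formulas nor the concentration machinery.

## 3 Linear-Gaussian epinets

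We work in the setting of Osband et al. (2021). Fix $\sigma,\sigma_0>0$ and inputs $x_1,\dots,x_N\in\mathbb R^D$, and write $g_w(x)=w^\top x$. The dataset $\mathcal D$ has labels $y_i=g_{\nu_*}(x_i)+\epsilon_i$, where $\nu_*\sim N(0,\sigma_0^2I)$ and the $\epsilon_i\sim N(0,\sigma^2)$ are independent. Random inputs that are independent of everything else are covered by conditioning.

### 3.1 Architecture

The epinet has parameters $\theta=(\zeta,\eta)\in\mathbb R^D\times\mathbb R^{D_Z\times D}$ and an index $z\sim N(0,I_{D_Z})$. Its output is

$$
f_\theta(x,z)=\zeta^\top x+z^\top\eta x+\sigma_0z^\top P_0x,
$$

where the matrix $P_0\in\mathbb R^{D_Z\times D}$ is not trained. Equivalently,

$$
f_\theta(\cdot,z)=g_{w_\theta(z)},\qquad w_\theta(z)=\zeta+(\eta+\sigma_0P_0)^\top z. \tag{1}
$$

### 3.2 Training loss

Each example carries a vector $c_i\in\mathbb R^{D_Z}$. These vectors and the columns of $P_0$ are uniform on the unit sphere, independent of one another and of $(\nu_*,\mathcal D)$. The index $z$ is independent of all of these. With $\lambda=\sigma^2/(N\sigma_0^2)$, training minimizes

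$$
L(\theta)=\sum_{i=1}^N\mathbb E_z\Big[\big(f_\theta(x_i,z)-y_i-\sigma c_i^\top z\big)^2+\lambda\big(\|\zeta\|^2+\|\eta\|^2\big)\Big]. \tag{2}
$$

Here $\mathbb E_z$ integrates over $z$ only. For both vectors and matrices, $\|\cdot\|^2$ is the sum of squared entries.

## 4 Convergence to the posterior

We measure the error of a minimizer $\hat\theta$ by the total variation distance

$$
\Delta=\sup_F\Big|\mathbb P\big(f_{\hat\theta}(\cdot,z)\in F\mid\mathcal D,c_{1:N},P_0\big)-\mathbb P\big(g_{\nu_*}\in F\mid\mathcal D\big)\Big|,
$$

where $F$ ranges over measurable sets of functions from $\mathbb R^D$ to $\mathbb R$.

**Theorem 1.** *The loss $L$ has a unique minimizer $\hat\theta$, and $\Delta\to0$ almost surely as $D_Z\to\infty$. In particular, almost surely, the law of $f_{\hat\theta}(\cdot,z)$ given $(\mathcal D,c_{1:N},P_0)$ converges to the posterior law of $g_{\nu_*}$.*

This result, proved in Appendix A, contains Theorem 4 of Osband et al. (2021), including the version for all measurable $F$ stated in their appendix. It holds however the vectors drawn for different values of $D_Z$ depend on one another. For example, they may be drawn afresh in each dimension.

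### 4.1 Why is it true?

Treat the prior as $D$ extra examples with label zero, and let the columns of $P_0$ play the role of their vectors $c_i$. Stacking all $N+D$ examples gives

$$
A=\begin{pmatrix}x_1^\top/\sigma\\ \vdots\\ x_N^\top/\sigma\\ I_D/\sigma_0\end{pmatrix},\qquad
b=\begin{pmatrix}y_1/\sigma\\ \vdots\\ y_N/\sigma\\ 0\end{pmatrix},\qquad
U=\begin{pmatrix}c_1^\top\\ \vdots\\ c_N^\top\\ P_0^\top\end{pmatrix}. \tag{3}
$$

Let $Tv=\arg\min_w\|Aw-v\|$ be the least-squares map, and let $\xi\sim N(0,I_{N+D})$ be independent of the data. Appendix A shows that

$$
\underbrace{\nu_*\mid\mathcal D\ \overset{d}{=}\ T(b+\xi)}_{\text{posterior sample}}
\qquad\text{and}\qquad
\underbrace{w_{\hat\theta}(z)=T(b+Uz)}_{\text{trained epinet}}.
$$

The error $\Delta$ is therefore at most the distance between the laws of $Uz$ and $\xi$. That distance does not involve the inputs, the labels, $\sigma$ or $\sigma_0$. For fixed $N$ and $D$, the convergence is thus uniform in all of them.

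### 4.2 How large must the index be?

The map $T$ depends on only $D$ of the $N+D$ noise directions. This leads to a rate that does not depend on the amount of data.

**Theorem 2.** *For every dataset and every $D_Z\ge1$,*

$$
\mathbb E[\Delta^2\mid\mathcal D]\le \frac{D(D+1)}{D_Z}.
$$

We prove this supplement in Appendix B. The proof of Theorem 1 does not use it.

## 5 Conclusion

Training a linear-Gaussian epinet solves a perturbed least-squares problem for every index at once. With independent perturbations, the solutions would be exact posterior samples. The only error comes from inner products between random unit vectors, and these vanish in high dimension. Like the original theorem, this explanation is limited to linear-Gaussian models and exact minimization.

## Appendix A. From projections to posteriors

This appendix proves Theorem 1. Take $A,b,U$ from (3), and let $\Pi$ be the orthogonal projection onto the range $V$ of $A$. The last block of $A$ makes it injective, so the least-squares map $T$ is the linear map determined by $AT=\Pi$.

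We begin with the posterior.

**Lemma 1.** *Given $\mathcal D$, the vector $\nu_*$ has the law of $T(b+\xi)$, where $\xi\sim N(0,I_{N+D})$.*

*Proof.* By Bayes' rule, the posterior density of $\nu_*$ at $w$ is proportional to $e^{-\|Aw-b\|^2/2}$. So $A\nu_*$ has a density on $V$ proportional to $e^{-\|v-b\|^2/2}$, and hence, by Pythagoras, to $e^{-\|v-\Pi b\|^2/2}$. Since $\Pi\xi$ is a standard Gaussian on $V$, this is the law of $\Pi(b+\xi)=AT(b+\xi)$. The claim follows because $A$ is injective. ∎

Next we compare the noise vectors, using the fourth-moment device from Cantelli's proof of the strong law. We also use Scheffé's lemma (Scheffé, 1947): if probability densities converge pointwise to a probability density, then the laws converge in total variation distance $\mathbf d_{\rm TV}$.

**Lemma 2.** *Almost surely, $\mathbf d_{\rm TV}\big(N(0,UU^\top),N(0,I_{N+D})\big)\to0$ as $D_Z\to\infty$.*

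*Proof.* Let $u,u'$ be two different rows of $U$. By rotation invariance, $\|z\|u'$ is a standard Gaussian vector independent of the unit vector $u$. Thus $\|z\|\,u^\top u'\sim N(0,1)$, and independence and Jensen's inequality give

$$
3=\mathbb E\big[\|z\|^4\big]\,\mathbb E\big[(u^\top u')^4\big]\ \ge\ D_Z^2\,\mathbb E\big[(u^\top u')^4\big].
$$

The sum of $(u^\top u')^4$ over all $D_Z$ therefore has finite expectation, so its terms tend to zero almost surely. The matrix $UU^\top$ has fixed size and unit diagonal, so $UU^\top\to I$ almost surely. On this event, $N(0,UU^\top)$ eventually has a density, which converges pointwise to that of $N(0,I)$. Apply Scheffé's lemma. ∎

**Theorem 1 (restated).** *The loss $L$ has a unique minimizer $\hat\theta$, and $\Delta\to0$ almost surely as $D_Z\to\infty$.*

*Proof.* By (1) and (3), the first $N$ entries of $Aw_\theta(z)-b-Uz$ are $(f_\theta(x_i,z)-y_i-\sigma c_i^\top z)/\sigma$. The last $D$ entries form the vector $(\zeta+\eta^\top z)/\sigma_0$. Since $\mathbb E_z\|\zeta+\eta^\top z\|^2=\|\zeta\|^2+\|\eta\|^2$ and $N\lambda=\sigma^2/\sigma_0^2$, the loss (2) is

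$$
L(\theta)=\sigma^2\,\mathbb E_z\big\|Aw_\theta(z)-(b+Uz)\big\|^2.
$$

For each $z$, the integrand is smallest exactly when $w_\theta(z)=T(b+Uz)$. The right side is affine in $z$, and by (1) every affine map equals $w_\theta$ for exactly one $\theta$. That $\theta$ minimizes $L$. It is the only minimizer, because affine maps that agree almost everywhere coincide.

Given $(\mathcal D,c_{1:N},P_0)$, the function $f_{\hat\theta}(\cdot,z)$ is therefore the image of $Uz\sim N(0,UU^\top)$ under the map $v\mapsto g_{T(b+v)}$. By Lemma 1, the posterior of $g_{\nu_*}$ is the image of $N(0,I_{N+D})$ under the same map. Taking preimages of $F$ gives

$$
\Delta\le\mathbf d_{\rm TV}\big(N(0,UU^\top),N(0,I_{N+D})\big),
$$

which tends to zero almost surely by Lemma 2. ∎

## Appendix B. Finite index dimension

This appendix proves Theorem 2. We first prove a standard type of Gaussian comparison; Devroye et al. (2018) give two-sided bounds of this form.

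**Lemma 3.** *For positive semidefinite $S$, we have $\mathbf d_{\rm TV}(N(0,S),N(0,I))\le\|S-I\|$.*

*Proof.* We may assume $\|S-I\|<1$, so that the eigenvalues $s_j$ of $S$ are positive. Let $p,q$ be the two densities and let $\rho=\int\sqrt{pq}\le1$. Integrating in an eigenbasis of $S$ gives $\rho^4=\prod_j4s_j/(1+s_j)^2$. Cauchy–Schwarz, applied to $|p-q|=|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$, gives $\mathbf d_{\rm TV}^2\le1-\rho^2$. Hence

$$
\mathbf d_{\rm TV}^2\le1-\rho^4=1-\prod_j\left(1-\frac{(s_j-1)^2}{(s_j+1)^2}\right)\le\sum_j(s_j-1)^2=\|S-I\|^2.\qquad∎
$$

**Theorem 2 (restated).** *For every dataset and every $D_Z\ge1$, $\mathbb E[\Delta^2\mid\mathcal D]\le D(D+1)/D_Z$.*

*Proof.* Fix the dataset, and write $\Pi=QQ^\top$ with $Q^\top Q=I_D$. Since $T=T\Pi$, the vector $T(b+v)$ depends on $v$ only through $Q^\top v$. The comparison that ends Appendix A therefore applies to $Q^\top Uz$ and $Q^\top\xi$. With Lemma 3, it gives $\Delta\le\|S-I\|$ for $S=Q^\top UU^\top Q$.

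Let $u_k^\top$ and $q_k^\top$ be the rows of $U$ and $Q$. As $\|u_k\|=1$ and $\sum_kq_kq_k^\top=I$,

$$
S-I=\sum_{k<l}(u_k^\top u_l)\big(q_kq_l^\top+q_lq_k^\top\big).
$$

Each coefficient $u_k^\top u_l$ has mean zero and variance $1/D_Z$. Coefficients of different pairs are uncorrelated, as one sees by flipping the sign of a vector that belongs to only one of the pairs. Thus

$$
\mathbb E\|S-I\|^2=\frac1{D_Z}\sum_{k\ne l}\Big(\|q_k\|^2\|q_l\|^2+(q_k^\top q_l)^2\Big)\le\frac{(\operatorname{tr}\Pi)^2+\|\Pi\|^2}{D_Z}=\frac{D^2+D}{D_Z}.\qquad∎
$$
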